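# Viscosity approximation for convex optimization beyond the step size bound 2/L

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the viscosity proximal gradient algorithm for a solvable convex problem $\min(f+g)$ in a real Hilbert space. Here $\nabla f$ is $L$-Lipschitz, the contractions $h_n$ have constants bounded away from $1$ and converge pointwise, and the weights satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Duan and Song proved strong convergence for step sizes in a compact subset of $(0,2/L)$. We prove it for every bounded step sequence whose shift limits make the ordinary proximal gradient algorithm minimize every problem of this class, solvable or not. This admits periodic steps with arbitrarily large mean. For two alternating steps $a,b$, strong convergence holds for all data if and only if $L|a-b|<2$ and $L<1/a+1/b$. Finally, for an explicit unbounded step sequence, with $\alpha_n$ supported on an explicit sparse set, the whole sequence converges strongly and the best objective error is $o(n^{-\log_2(1+\sqrt2)})$.

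**MSC:** 47H09; 47J20; 47J25; 65K05; 90C25

**Keywords:** viscosity approximation; proximal operator; long step sizes; strong convergence; variational inequality problem

## 1 Introduction

Many models in signal recovery and imaging take the form

$$\min_{x\in H}F(x),\qquad F=f+g. \tag{1.1}$$

Here $H$ is a real Hilbert space, $f:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, and $g$ belongs to the class $\Gamma_0(H)$ of proper, lower semicontinuous convex functions.

**Definition 1.1** For $\varphi\in\Gamma_0(H)$, the minimizer of $\varphi+\frac12\|\cdot-x\|^2$ is denoted by $\operatorname{prox}_\varphi x$ and the minimum value by $e_\varphi(x)$. We write $V_\lambda=\operatorname{prox}_{\lambda g}(I-\lambda\nabla f)$ for $\lambda>0$, and $V_0=I$.

The proximal gradient algorithm

$$z_{n+1}=V_{\lambda_n}z_n \tag{1.2}$$

converges weakly when (1.1) is solvable and

$$0<\liminf_{n\to\infty}\lambda_n\le\limsup_{n\to\infty}\lambda_n<2/L; \tag{1.3}$$

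see [1]. Building on Halpern [2] and Moudafi [3], Duan and Song [4] added a convergent sequence of contractions:

$$x_{n+1}=\alpha_nh_n(x_n)+(1-\alpha_n)V_{\lambda_n}x_n. \tag{1.4}$$

They obtained strong convergence under (1.3), $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

Related methods incorporate perturbations [5], inertia [6] or Tikhonov terms [7], and an $O(1/n)$ rate for objective values appears in [8]. These works keep the steps below $2/L$. The adaptive method in [9] instead uses local estimates of $L$. With Nesterov inertia and a constant anchor, Shehu [10] recently obtained strong convergence and the rate $o(n^{-2})$ for steps below $1/L$.

For (1.2), it is now known that suitably placed long steps improve the objective values. This was developed for $g=0$ by Altschuler [11], Grimmer [12], Altschuler and Parrilo [13] and Grimmer *et al.* [14]. Bok and Altschuler [15] proved the silver rate $O(n^{-\log_2(1+\sqrt2)})$ for general $g$. For gradient descent with prescribed steps, this exponent is optimal [16]. These estimates do not directly apply to (1.4): a long step can be expansive, and the viscosity term disturbs the cancellations between successive steps.

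In this paper we keep algorithm (1.4) and remove restriction (1.3).

- Theorem 3.1 transfers convergence of objective values for (1.2) to strong convergence for (1.4), for bounded steps. For periodic steps, it is enough that (1.2) minimize every problem (1.1), solvable or not. No rate or nonexpansiveness is assumed, and there is no further condition on $\alpha_n$.
- Theorem 3.2 determines exactly which pairs of alternating steps work for all data.
- Theorem 3.4 treats an unbounded step sequence with sparse weights $\alpha_n$. It combines strong convergence with a little-$o$ silver rate for the best objective value. This is faster than the rate in [8] and slower than that of the inertial method [10].

We know of no earlier result of these kinds for (1.4). A closed-form example ends the paper.

## 2 Preliminaries

We use the following conventions.

1. Strong and weak convergence are written $\to$ and $\rightharpoonup$.
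2. A pair $(f,g)$ as in (1.1) is an *$L$-pair*, and $S=\arg\min F$ may be empty.
3. An *orbit* for $\{\mu_n\}_{n\ge0}\subset[0,\infty)$ is a sequence satisfying $z_{n+1}=V_{\mu_n}z_n$.

The operator $V_\lambda$ is unchanged if $(f,g,\lambda)$ is replaced by $(f/t,g/t,t\lambda)$ with $t>0$, or if a continuous linear function is moved from $f$ to $g$. In particular, we can normalize $L=1$.

**Lemma 2.1** (see [17]) *Let $(f,g)$ be an $L$-pair and let $\varphi\in\Gamma_0(H)$.*

(i) *We have $\partial F=\nabla f+\partial g$ and, for all $u,w\in H$,*

$$\frac1{2L}\|\nabla f(u)-\nabla f(w)\|^2\le f(u)-f(w)-\langle\nabla f(w),u-w\rangle\le\frac L2\|u-w\|^2. \tag{2.1}$$

(ii) *The function $e_\varphi$ is convex and $\nabla e_\varphi=I-\operatorname{prox}_\varphi$. Both $\operatorname{prox}_\varphi$ and $I-\operatorname{prox}_\varphi$ are nonexpansive.*

(iii) *If $u_i\rightharpoonup u$ and $u_i-\operatorname{prox}_\varphi u_i\to0$, then $u$ minimizes $\varphi$.*

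**Lemma 2.2** (see [18]) *Suppose that $t_i\ge0$ and $t_{i+1}\le(1-\gamma_i)t_i+\gamma_i\delta_i$, where $\gamma_i\in[0,1]$, $\sum\gamma_i=\infty$ and $\limsup\delta_i\le0$. Then $t_i\to0$.*

**Definition 2.3** A sequence $\{\mu_n\}\subset[0,\infty)$ is *$L$-minimizing* if

$$\liminf_{n\to\infty}F(z_n)=\inf F$$

for every $L$-pair on every real Hilbert space and every orbit for $\{\mu_n\}$. The infimum need not be attained or finite.

A *shift limit* of $\{\lambda_n\}$ is a sequence $\{\mu_n\}$ such that $\mu_n=\lim_k\lambda_{m_k+n}$ for all $n\ge0$, for some indices $m_k\to\infty$.

The shift limits of a periodic sequence are its shifts. They are all $L$-minimizing if one of them is.

**Lemma 2.4** *Let $(f,g)$ be a $1$-pair, $0<\lambda\le\Lambda$, $y=V_\lambda x$ and $d=(x-y)/\lambda$. Then $d-\nabla f(x)\in\partial g(y)$, and the following hold.*

(i) *If $v\in\partial F(x)$, then $\langle v-d,d\rangle\ge0$, and hence $\|d\|\le\|v\|$.*

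(ii) *$V_\lambda$ is $(1+\Lambda)$-Lipschitz. If $v\in\partial F(w)$, then*

$$\|y-w\|\le(1+\Lambda)\|x-w\|+\Lambda\|v\|. \tag{2.2}$$

(iii) *For every $w\in\operatorname{dom}g$,*

$$2\lambda(F(y)-F(w))+\|y-w\|^2\le\|x-w\|^2+(\lambda-1)\|y-x\|^2. \tag{2.3}$$

*Proof* The inclusion is the optimality condition of the proximal step. Monotonicity of $\partial g$ at $x$ and $y$ gives (i). The Lipschitz bound follows from nonexpansiveness of the proximal operator, and (2.2) then follows by applying (i) at $w$. Finally, (2.1) and the subgradient inequality give

$$F(y)-F(w)\le\langle d,y-w\rangle+\tfrac12\|y-x\|^2.$$

Multiplying by $2\lambda$ and expanding the inner product gives (2.3). □

**Lemma 2.5** *Let $(f,g)$ be a $1$-pair, and let $\{z_n\}$ be an orbit for steps with $0<\inf\mu_n\le\sup\mu_n<\infty$. If $\sum\|z_{n+1}-z_n\|^2<\infty$, then $\liminf F(z_n)=\inf F$. Moreover, every sequence in a compact subset of $(0,2/L)$ is $L$-minimizing.*

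*Proof* By (2.3), the partial sums of $\sum\mu_n(F(z_{n+1})-F(w))$ are bounded above. Hence $\liminf F(z_n)\le F(w)$ for every $w\in\operatorname{dom}g$.

For the last assertion, normalize $L=1$. Taking $w=x$ in (2.3) gives

$$F(z_n)-F(z_{n+1})\ge(1/\mu_n-1/2)\|z_{n+1}-z_n\|^2,\qquad n\ge1.$$

Thus either $F(z_n)\to-\infty$ or the first assertion applies. □

The next proposition turns the qualitative property in Definition 2.3 into a uniform estimate. Its proof uses the interpolation construction of Taylor *et al.* [19].

**Proposition 2.6** *Let $\{\lambda_n\}\subset(0,\Lambda]$, and suppose that all its shift limits are $1$-minimizing. Then there are $N$ and $m_0$ with the following property. For every $1$-pair, every $m\ge m_0$ and every $x\in H$, the orbit $z_0=x$, $z_{n+1}=V_{\lambda_{m+n}}z_n$ satisfies*

$$\min_{1\le n\le N}F(z_n)\le F(Jx)+\tfrac14\|x-Jx\|^2,\qquad J=\operatorname{prox}_F. \tag{2.4}$$

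*Proof* Otherwise, for each $k$ there are $m_k\ge k$, a pair $(f^k,g^k)$ and an orbit $\{z_n^k\}$ for which (2.4) fails with $N=k$.

Step 1. Normalize the counterexamples.

Consider one of them, and put $w=Jx$ and $t=\|x-w\|$. We have $t>0$, since a minimizer is fixed by every $V_\lambda$. Replace the pair by

$$u\mapsto\frac{f(w+tu)-f(w)-t\langle\nabla f(w),u\rangle}{t^2},\qquad u\mapsto\frac{g(w+tu)-g(w)+t\langle\nabla f(w),u\rangle}{t^2}.$$

This is a $1$-pair with orbit $(z_n-w)/t$. Since $x-w\in\partial F(w)$, we may therefore assume

$$f^k(0)=g^k(0)=0,\quad\nabla f^k(0)=0,\quad z_0^k\in\partial g^k(0),\quad\|z_0^k\|=1,$$

and $F^k(z_n^k)>1/4$ for $1\le n\le k$.

Along a subsequence, $\lambda_{m_k+n}\to\mu_n$ for every $n$. The sequence $\{\mu_n\}$ is $1$-minimizing, so it is not identically zero. Let $j$ be the first index with $\mu_j>0$.

Step 2. Pass to the limit.

Put

$$G_n^k=\nabla f^k(z_n^k),\qquad d_n^k=\frac{z_n^k-z_{n+1}^k}{\lambda_{m_k+n}},\qquad s_{n+1}^k=d_n^k-G_n^k\in\partial g^k(z_{n+1}^k).$$

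For fixed $n$, (2.2) and (2.1) show that $z_n^k$, $G_n^k$ and $f^k(z_n^k)$ are bounded in $k$. So is $d_j^k$, because $\mu_j>0$. Lemma 2.4(i) gives $\|d_n^k\|\le\|G_n^k+s_n^k\|$ for $n\ge1$. By induction, $s_n^k$ is bounded in $k$ for each $n>j$. For these $n$, the values $g^k(z_n^k)$ are also bounded, since

$$\langle z_0^k,z_n^k\rangle\le g^k(z_n^k)\le\langle s_n^k,z_n^k\rangle.$$

Choose a diagonal subsequence along which these function values converge, to $f_n$ and $g_n$, and all inner products among $z_n^k,G_n^k$ ($n\ge j$) and $s_n^k$ ($n>j$) converge. The limiting Gram matrix is positive semidefinite. It is therefore the Gram matrix of vectors $z_n,G_n,s_n$ in a separable Hilbert space. For all indices in the stated ranges, we obtain

$$\begin{aligned}
f_i&\ge f_n+\langle G_n,z_i-z_n\rangle+\tfrac12\|G_i-G_n\|^2, &\quad 0&\ge f_n-\langle G_n,z_n\rangle+\tfrac12\|G_n\|^2,\\
g_i&\ge g_n+\langle s_n,z_i-z_n\rangle, &\quad 0&\ge g_n-\langle s_n,z_n\rangle.
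\end{aligned} \tag{2.5}$$

We also have $z_{n+1}=z_n-\mu_n(G_n+s_{n+1})$ for $n\ge j$, and $f_n+g_n\ge1/4$ for $n>j$.

Step 3. Construct a pair realizing these data.

Put $p_n=z_n-G_n$ and define

$$\varphi(u)=\sup_{n\ge j}\big\{f_n-\tfrac12\|G_n\|^2+\langle G_n,u-p_n\rangle\big\},\qquad f=e_\varphi,$$

$$g(u)=\sup_{n>j}\big\{g_n+\langle s_n,u-z_n\rangle\big\}.$$

By (2.5), the supremum defining $\varphi(p_i)$ is attained at $n=i$. Hence $G_i\in\partial\varphi(p_i)$, so $p_i=\operatorname{prox}_\varphi z_i$. It follows that $f(z_i)=f_i$ and $\nabla f(z_i)=G_i$. Similarly, $g(z_i)=g_i$ and $s_i\in\partial g(z_i)$.

Thus $(f,g)$ is a $1$-pair. Setting $z_n=z_j$ for $n<j$, we obtain an orbit for $\{\mu_n\}$ with $\liminf F(z_n)\ge1/4$. But (2.5) also gives $F(0)\le\varphi(0)+g(0)\le0$. This contradicts the minimizing property. □

We next verify the minimizing property for two families of long steps. The first proof combines inequalities at several points, following the performance estimation method [19, 20].

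**Proposition 2.7** *Let $a,b>0$ satisfy $L|a-b|<2$ and $L<1/a+1/b$. Then $a,b,a,b,\dots$ is $L$-minimizing.*

*Proof* Assume $a\le b$. Rescale so that $\min\{2/(b-a),1/a+1/b\}=1$, with $2/0=\infty$. Then $L<1$, and one of the following cases holds:

- (A) $b=a+2$ and $0<a\le\sqrt2$;
- (B) $b=a/(a-1)$ and $\sqrt2\le a\le3/2$;
- (C) $b=a/(a-1)$ and $3/2\le a\le2$.

Choose parameters from this table.

| Case | $\sigma$ | $q$ | $c$ | $\kappa$ |
|---|---|---|---|---|
| A | $1/(1+a)$ | $1/(1+a)$ | $2$ | $a$ |
| B | $1+a-a^2$ | $a-1$ | $a^2$ | $a$ |
| C | $0$ | $b-2$ | $b$ | $b(b-2)$ |

In each case $0\le\sigma<1$, $q\ge0$, $0\le c\le b$ and $\kappa\ge0$. In case B, note that $b-c=b\sigma$.

Consider an orbit. After discarding initial terms, we may assume $z_0\in\operatorname{dom}g$, $\mu_0=b$ and $\mu_1=a$. Put

$$d_n=(z_n-z_{n+1})/\mu_n,\quad G_n=\nabla f(z_n),\quad U=G_1-G_0,\quad W=G_2-G_1.$$

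Moving a linear function from $f$ to $g$, we may assume $G_0=0$. Then $d_0\in\partial g(z_1)$, $d_1-U\in\partial g(z_2)$ and $d_1+W\in\partial F(z_2)$. By (2.1) and the subgradient inequality,

$$\begin{aligned}
f(z_0)-f(z_2)&\ge b\langle U,d_0\rangle+a\langle U+W,d_1\rangle+\tfrac1{2L}(\|U\|^2+\|W\|^2),\\
f(z_0)-f(z_2)&\ge\langle U+W,bd_0+ad_1\rangle+\tfrac12\|U+W\|^2,\\
0&\ge\langle W,ad_1+W\rangle,\\
g(z_0)-g(z_2)&\ge b\|d_0\|^2+a\langle d_1-U,d_1\rangle,\\
g(z_0)-g(z_2)&\ge\langle d_1-U,bd_0+ad_1\rangle.
\end{aligned}$$

Add these inequalities with weights $2(1-\sigma)$, $2\sigma$, $2q$, $2c/b$ and $2(1-c/b)$. With $\delta=(1-\sigma)(1/L-1)>0$, the result is

$$\begin{aligned}
&2F(z_0)+\kappa\|d_0\|^2-2F(z_2)-\kappa\|d_1+W\|^2\\
&\qquad\ge\delta(\|U\|^2+\|W\|^2)+\|U+\sigma W+cd_0\|^2+Q,
\end{aligned}$$

where

$$\begin{aligned}
Q={}&(2c-c^2+\kappa)\|d_0\|^2+(2a-\kappa)\|d_1\|^2+(1+2q-\sigma^2-\kappa)\|W\|^2\\
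&+2(b-c)\langle d_0,d_1+\sigma W\rangle+2(a+aq-\kappa)\langle d_1,W\rangle.
\end{aligned}$$

Substituting the parameters gives

$$Q=\begin{cases}
a\|d_0+d_1+qW\|^2+q(2-a^2)\|W\|^2&\text{in case A},\\[2pt]
a\|\frac\sigma q d_0+d_1+qW\|^2+\sigma(a^2-2)\|W-bd_0\|^2&\text{in case B},\\[2pt]
(b-1)(3-b)\|ad_1+W\|^2&\text{in case C}.
\end{cases}$$

Thus $Q\ge0$. Also $\|d_2\|\le\|d_1+W\|$ by Lemma 2.4(i). Therefore

$$2F(z_2)+\kappa\|d_2\|^2+\delta\big(\|G_1-G_0\|^2+\|G_2-G_1\|^2\big)\le2F(z_0)+\kappa\|d_0\|^2.$$

The same inequality holds for every later period.

If $\{F(z_n)\}$ is not bounded below, there is nothing to prove. Otherwise, summation gives $\sum\|G_{n+1}-G_n\|^2<\infty$. Since $d_n+G_{n+1}-G_n\in\partial F(z_{n+1})$,

$$F(z_n)-F(z_{n+1})\ge\frac{\mu_n}2\big(\|d_n\|^2-\|G_{n+1}-G_n\|^2\big).$$

Hence $\sum\|d_n\|^2<\infty$, and Lemma 2.5 applies. □

For the second family, put $\tau=1+\sqrt2$ and define blocks of steps by

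$$\pi_0=(1),\qquad\pi_{k+1}=(\pi_k,\tau^{k-1},\pi_k). \tag{2.6}$$

The block $\pi_k$ has $2^{k+1}-1$ entries, with sum $\tau^k$. This is a variant of the silver recursion [13], and (2.7) below is a composite analogue of the composability inequalities in [14]. The silver rate for (1.2) itself is due to [15]. For (1.4), we also need control of the distance to $S$ throughout a block.

**Proposition 2.8** *Let $(f,g)$ be a $1$-pair. Apply the steps of $\pi_k$ to $z_0$, let $z$ be the last point, and put $A=\tau^k$. There is $v\in\partial F(z)$ such that*

$$2A(F(z)-F(w))+\|z-w\|^2+A^2\|v\|^2\le\|z_0-w\|^2\quad\text{for all }w\in\operatorname{dom}g. \tag{2.7}$$

*If $w\in S$, every iterate $z_j$ in the block satisfies $\|z_j-w\|\le\|z_0-w\|$. Moreover, the periodic repetition of $\pi_k$ is $1$-minimizing.*

*Proof* For $k=0$, put $d=z_0-z$, $W=\nabla f(z)-\nabla f(z_0)$ and $v=d+W$. Add the inequalities

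$$\begin{aligned}
f(w)&\ge f(z_0)+\langle\nabla f(z_0),w-z_0\rangle,\\
f(z_0)&\ge f(z)+\langle\nabla f(z),d\rangle+\tfrac12\|W\|^2,\\
g(w)&\ge g(z)+\langle d-\nabla f(z_0),w-z\rangle.
\end{aligned}$$

This gives $F(w)-F(z)\ge\langle d,w-z\rangle+\frac12\|v\|^2-\frac12\|d\|^2$, which is (2.7). The distance bound follows.

Assume (2.7) and the distance bound for $\pi_k$. Put $\lambda=A/\tau$ and $A'=\tau A$. Then

$$A'=2A+\lambda,\qquad\lambda A'=A^2,\qquad A'^2=A^2+2AA'.$$

In $\pi_{k+1}$, let the first copy of $\pi_k$ end at $p$ with subgradient $v$. Let the middle step give $p'=p-\lambda d$. Let the second copy end at $z=p'-Ae$ with subgradient $v'$.

Use convexity of $f$ at $p$, the subgradient $d-\nabla f(p)$ of $g$ at $p'$, and the subgradient $v-\nabla f(p)$ of $g$ at $p$. Together they give

$$F(w)\ge F(p)+\langle d,w-p'\rangle-\lambda\langle v,d\rangle. \tag{2.8}$$

Equivalently,

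$$2\lambda(F(p)-F(w))+\|p'-w\|^2+\lambda^2\|d\|^2-2\lambda^2\langle v,d\rangle\le\|p-w\|^2. \tag{2.9}$$

Put $\Delta=F(p)-F(z)$. Adding (2.9) to (2.7) for the two copies yields

$$2A'(F(z)-F(w))+\|z-w\|^2+X\le\|z_0-w\|^2,$$

where

$$X=2(A+\lambda)\Delta+A^2\|v\|^2+\lambda^2\|d\|^2-2\lambda^2\langle v,d\rangle+A^2\|v'\|^2.$$

For the second copy, (2.7) with $w=z$ gives $\|v'\|\le\|e\|$. With $w=p$, it then gives

$$\Delta\ge\lambda\langle d,e\rangle+A\|v'\|^2.$$

On the other hand, (2.8) with $w=z$ gives $\Delta\le A\langle d,e\rangle+\lambda\langle v,d\rangle$. Since $\lambda A'=A^2$,

$$(A+\lambda)\Delta=A'\Delta-A\Delta\ge AA'\|v'\|^2-A\lambda\langle v,d\rangle.$$

Using Lemma 2.4(i), we conclude that

$$X-A'^2\|v'\|^2\ge A^2\|v-d\|^2+2A\lambda\langle v-d,d\rangle\ge0.$$

This proves (2.7) for $\pi_{k+1}$.

If $w\in S$, then (2.9), $\lambda\le A$ and (2.7) for the first copy give

$$\|p'-w\|^2\le\|p-w\|^2+\lambda^2\|v\|^2\le\|z_0-w\|^2.$$

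The distance bound now follows from the induction hypothesis for both copies.

Finally, summing (2.7) over successive periods gives $\liminf F(z_n)\le F(w)$ for every $w\in\operatorname{dom}g$. □

## 3 Main results

Throughout this section, the data of (1.4) are called *admissible* if:

- $(f,g)$ is an $L$-pair with $S\ne\emptyset$, and $x_0\in H$;
- $h_n:H\to H$ is $\rho_n$-Lipschitz, $\limsup\rho_n<1$, and $h_n(x)\to h(x)$ for every $x\in H$;
- $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

Fix $\rho\in(\limsup\rho_n,1)$. Then $h$ and all but finitely many $h_n$ are $\rho$-contractions. Let $P_S$ be the metric projection onto the closed convex set $S$. The fixed point $x^*$ of $P_Sh$ is the unique solution in $S$ of

$$\langle(I-h)x^*,\tilde x-x^*\rangle\ge0\quad\text{for all }\tilde x\in S. \tag{3.1}$$

We write $v^*=h(x^*)-x^*$ and $y_n=V_{\lambda_n}x_n$.

**Theorem 3.1** *Let $\{\lambda_n\}$ be a bounded sequence of positive numbers whose shift limits are all $L$-minimizing. Then, for all admissible data, the sequence (1.4) converges strongly to $x^*$.*

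*In particular, the conclusion holds for every positive periodic $L$-minimizing sequence.*

*Proof* Normalize $L=1$ and $\min F=0$, and let $\Lambda=\sup\lambda_n$. Put $J=\operatorname{prox}_F$, $\Phi=e_F$ and $r(x)=\|x-Jx\|$. By Lemma 2.1, $r=\|\nabla\Phi\|$ is $1$-Lipschitz and

$$0\le\Phi\le F,\qquad\Phi(x)\le\tfrac12\|x-x^*\|^2,\qquad r(x)\le\|x-x^*\|.$$

Step 1. Divide the iteration into blocks of bounded length.

Take $N$ and $m_0$ from Proposition 2.6. Increase $m_0$ so that $\rho_n\le\rho$ for $n\ge m_0$. Given $m_i$, put $u_i=x_{m_i}$ and $r_i=r(u_i)$, and consider the comparison orbit

$$z_0=u_i,\qquad z_{k+1}=V_{\lambda_{m_i+k}}z_k.$$

Since $\Phi(u_i)=F(Ju_i)+r_i^2/2$, there is $k_i\in\{1,\dots,N\}$ such that

$$\Phi(z_{k_i})\le F(z_{k_i})\le\Phi(u_i)-\tfrac14r_i^2. \tag{3.2}$$

Set

$$m_{i+1}=m_i+k_i,\qquad\beta_i=\sum_{n=m_i}^{m_{i+1}-1}\alpha_n,\qquad R_i=1+\|u_i-x^*\|.$$

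Then $\beta_i\to0$ and $\sum\beta_i=\infty$. Below, $C$ denotes constants independent of $i$ and $n$.

Applying (2.2) at most $N$ times with $w=Ju_i$ and $v=u_i-Ju_i$ gives

$$\|z_k-u_i\|\le Cr_i,\qquad0\le k\le k_i. \tag{3.3}$$

Next apply (2.2) with $w=x^*$ and $v=0$. Since $\{h_n(x^*)\}$ is bounded, the points $x_n$, $y_n$ and $h_n(x_n)$ lie within $CR_i$ of $x^*$ for $m_i\le n<m_{i+1}$. Hence $\|x_{n+1}-y_n\|\le C\alpha_nR_i$. The Lipschitz bound for $V_\lambda$ then yields

$$\|x_{m_i+k}-z_k\|\le C\beta_iR_i,\qquad0\le k\le k_i. \tag{3.4}$$

Consequently,

$$\|x_n-u_i\|+\|y_n-u_i\|\le C(r_i+\beta_iR_i),\qquad m_i\le n<m_{i+1}. \tag{3.5}$$

Step 2. Derive a recursive inequality over the blocks.

By (3.3), $r(z_{k_i})\le Cr_i$. Apply the upper bound in (2.1) to $\Phi$, and use (3.2), (3.4) and Young's inequality:

$$\begin{aligned}
\Phi(u_{i+1})&\le\Phi(u_i)-\tfrac14r_i^2+Cr_i\beta_iR_i+C\beta_i^2R_i^2\\
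&\le\Phi(u_i)-\tfrac18r_i^2+C\beta_i^2R_i^2.
\end{aligned} \tag{3.6}$$

For $m_i\le n<m_{i+1}$, (1.4) and (2.3) give

$$\begin{aligned}
\|x_{n+1}-x^*\|^2\le{}&\|x_n-x^*\|^2+\Lambda\|y_n-x_n\|^2\\
&+2\alpha_n\langle h_n(x_n)-y_n,y_n-x^*\rangle+C\alpha_n^2R_i^2.
\end{aligned}$$

By (3.5), replacing $x_n$ and $y_n$ by $u_i$ changes the inner product by at most $CR_i(r_i+\beta_iR_i)$. With $\varepsilon_i=\sup_{n\ge m_i}\|h_n(x^*)-h(x^*)\|\to0$, we have

$$\langle h_n(u_i)-u_i,u_i-x^*\rangle\le-(1-\rho)\|u_i-x^*\|^2+\langle v^*,u_i-x^*\rangle+\varepsilon_iR_i.$$

Summing over the block, we find a constant $C_1\ge0$ such that

$$\begin{aligned}
\|u_{i+1}-x^*\|^2\le{}&(1-2(1-\rho)\beta_i)\|u_i-x^*\|^2+2\beta_i\langle v^*,u_i-x^*\rangle\\
&+C_1r_i^2+C\beta_i(\beta_i+\varepsilon_i)R_i^2.
\end{aligned} \tag{3.7}$$

The term $C_1r_i^2$ is the cost of the long steps, and (3.6) will absorb it. Set

$$K=8(C_1+1),\qquad\Psi_i=\|u_i-x^*\|^2+K\Phi(u_i),\qquad c=\frac{1-\rho}{1+K/2}.$$

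Then $c\Psi_i\le(1-\rho)\|u_i-x^*\|^2$ and $R_i^2\le2+2\Psi_i$. Add $K$ times (3.6) to (3.7). Since $\beta_i+\varepsilon_i\to0$, for all large $i$ we obtain

$$\Psi_{i+1}\le(1-c\beta_i)\Psi_i-r_i^2+\beta_i\delta_i, \tag{3.8}$$

where $\delta_i=2\langle v^*,u_i-x^*\rangle+C(\beta_i+\varepsilon_i)$.

Step 3. Prove boundedness.

Young's inequality gives $\delta_i\le\frac c2\Psi_i+C_2$ for a constant $C_2$. By (3.8), eventually $\Psi_{i+1}\le\max\{\Psi_i,2C_2/c\}$. Thus $\{u_i\}$ and $\{\delta_i\}$ are bounded.

Step 4. Prove strong convergence.

We use a subsequence argument of the type in [21]. Put $\theta_i=\delta_i-r_i^2/\beta_i$ if $\beta_i>0$, and $\theta_i=0$ otherwise. Then, for large $i$,

$$\Psi_{i+1}\le(1-c\beta_i)\Psi_i+\beta_i\theta_i.$$

Suppose that $\theta_i\ge\theta>0$ along a subsequence. Along it, $r_i^2\le\beta_i\delta_i\to0$. Passing to a further subsequence, we have $u_i\rightharpoonup\tilde x$, and $\tilde x\in S$ by Lemma 2.1(iii). By (3.1),

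$$\theta_i\le\delta_i\to2\langle v^*,\tilde x-x^*\rangle\le0,$$

a contradiction. Therefore $\limsup\theta_i\le0$, and Lemma 2.2 gives $\Psi_i\to0$. Hence $u_i\to x^*$ and $r_i\to0$. Finally, (3.5) gives $x_n\to x^*$. □

By Lemma 2.5, condition (1.3) implies the hypothesis of Theorem 3.1, so the theorem contains [4, Theorem 3.1]. By Proposition 2.8, it also applies to the periodic repetition of $\pi_k/L$. The mean step is then

$$\frac{(1+\sqrt2)^k}{(2^{k+1}-1)L},$$

which tends to infinity with $k$. For period two, the hypothesis is also necessary.

**Theorem 3.2** *Let $\{\lambda_n\}$ alternate between $a>0$ and $b>0$. The following statements are equivalent.*

(i) *In every real Hilbert space and for all admissible data, (1.4) converges strongly to $x^*$.*

(ii) *The sequence $\{\lambda_n\}$ is $L$-minimizing.*

(iii) *$L|a-b|<2$ and $L<1/a+1/b$.*

*If (iii) fails, there is a counterexample to (i) in $\mathbb R$ with all $\alpha_n>0$ and with constant maps $h_n$ that converge uniformly.*

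*Proof* Proposition 2.7 gives (iii) ⇒ (ii), and Theorem 3.1 gives (ii) ⇒ (i). Suppose that (iii) fails. Assume $a\le b$, and take $H=\mathbb R$ and $g=0$.

Step 1. Construct a cycle of (1.2).

If $\kappa=1/a+1/b\le L$, take $f(x)=\kappa x^2/2$. Since $(1-a\kappa)(1-b\kappa)=1$, every point returns to itself after two steps.

Otherwise, $b>a$ and $\kappa=2/(b-a)\le L$. Take $f'(x)=\max\{-1,\min\{1,\kappa x\}\}$. The steps $a,b,a,b$ produce the cycle

$$\frac{a+b}2\ \mapsto\ \frac{b-a}2\ \mapsto\ -\frac{a+b}2\ \mapsto\ -\frac{b-a}2\ \mapsto\ \frac{a+b}2.$$

In both cases $S=\{0\}$, and some $u\ne0$ satisfies $V_{\lambda_3}V_{\lambda_2}V_{\lambda_1}V_{\lambda_0}u=u$.

Step 2. Synchronize the viscosity term with the cycle.

The idea of synchronized weights goes back to counterexamples for Halpern's iteration; see [22]. Let $x_0=u$. For $n\not\equiv3\pmod4$, put $\alpha_n=(n+2)^{-2}$ and $h_n\equiv u$. For $n\equiv3\pmod4$, put $\alpha_n=(n+2)^{-1}$ and let $h_n$ be the constant map with value

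$$u+\frac{1-\alpha_n}{\alpha_n}(u-y_n).$$

These definitions are recursive and give $x_{4k}=u$ for every $k$. Since $V_a$ and $V_b$ are Lipschitz, $y_{4k+3}-u=O(k^{-2})$. Hence $h_n\to u$ uniformly. The data are admissible, but $x_n\not\to0$. □

**Remark 3.3**

(a) The supremum of the mean step in Theorem 3.2 is $(1+\sqrt2)/L$. It is approached at the corner $(La,Lb)=(\sqrt2,2+\sqrt2)$. This pair is the limit of the optimal two-step schedule of [11] as strong convexity vanishes.

(b) Boundedness of the steps is necessary for convergence for all admissible data. To see this, suppose that $1\le\lambda_{n_k}\to\infty$, with $n_{k+1}\ge n_k+3$ and $n_0\ge1$. Take $f(x)=Lx^2/2$ on $\mathbb R$, $g=0$ and $h_n\equiv1$. One of the choices $\alpha_{n_k-1}\in\{0,\lambda_{n_k}^{-1/2}\}$ gives $|x_{n_k}|\ge\frac14\lambda_{n_k}^{-1/2}$. Put $\alpha_{n_k}=0$, and $\alpha_n=1/(n+1)$ at the remaining indices. The data are admissible and $|x_{n_k+1}|\to\infty$.

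(c) We do not know whether the minimizing hypothesis of Theorem 3.1 is necessary for periods of length three or more.

By Remark 3.3(b), unbounded steps require a further restriction on the weights. It suffices to apply the viscosity term at the ends of suitable blocks.

**Theorem 3.4** *Let $\{L\lambda_n\}$ be the concatenation $\pi_0,\pi_1,\pi_2,\dots$ of the blocks (2.6), so that $\pi_i$ begins at $n_i=2^{i+1}-i-2$. Suppose that the data are admissible and that $\alpha_n=0$ unless $n=n_{i+1}-1$ for some $i$. Then $x_n\to x^*$, and*

$$F(y_{n_{i+1}-1})-\min F\le\frac{L\|x_{n_i}-x^*\|^2}{2(1+\sqrt2)^i}. \tag{3.9}$$

*Consequently,*

$$\min_{k<n}F(y_k)-\min F=o\big(n^{-\log_2(1+\sqrt2)}\big),\qquad\log_2(1+\sqrt2)=1.2715\ldots$$

*Proof* Normalize $L=1$. For $n=n_{i+1}-1$, put $p_i=y_n$ and $\beta_i=\alpha_n$, and let $t_i=\|x_{n_i}-x^*\|$. Proposition 2.8 gives (3.9) and

$$\|p_i-x^*\|\le t_i,\qquad\|x_k-x^*\|\le t_i\quad(n_i\le k<n_{i+1}). \tag{3.10}$$

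Step 1. Prove boundedness.

For large $i$, with $n=n_{i+1}-1$, (3.10) gives

$$t_{i+1}\le(1-(1-\rho)\beta_i)t_i+\beta_i\|h_n(x^*)-x^*\|.$$

Thus $\{t_i\}$ is bounded, and (3.9) yields $F(p_i)\to\min F$. By weak lower semicontinuity, all weak cluster points of $\{p_i\}$ belong to $S$. Hence $\limsup\langle v^*,p_i-x^*\rangle\le0$ by (3.1).

Step 2. Prove convergence and the rate.

For large $i$, (3.10) also gives

$$\langle h_n(x_n)-x^*,p_i-x^*\rangle\le\rho t_i^2+\langle h_n(x^*)-x^*,p_i-x^*\rangle.$$

Expanding the square in (1.4) and using boundedness, we obtain

$$t_{i+1}^2\le(1-2(1-\rho)\beta_i)t_i^2+\beta_i\big(2\langle v^*,p_i-x^*\rangle+o(1)\big).$$

Lemma 2.2 yields $t_i\to0$, so $x_n\to x^*$ by (3.10). Finally, if $n_{i+1}\le n<n_{i+2}$, then $2^i>n/8$. The rate follows from (3.9) and $t_i\to0$. □

## 4 Numerical result

The following example shows the effect of the mean step. All figures come from an explicit formula.

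**Example 1** On $\mathbb R^2$, let

$$f(\xi,\eta)=\tfrac12\xi^2,\qquad g(\xi,\eta)=\gamma\max\{|\eta|-1,0\},\qquad\gamma>0.$$

Then $L=1$ and $S=\{0\}\times[-1,1]$. Take $h_n\equiv x_0=(1,2)$ and $\alpha_n=1/(n+2)$, so that $x^*=(0,1)$. Let the steps be periodic with mean $\bar\lambda$, and assume $\gamma\sup\lambda_n\le1/2$.

Let $n(\gamma)$ be the first index at which the second coordinate satisfies $\eta_n\le3/2$. Before that index, (1.4) gives

$$(n+2)(2-\eta_{n+1})=(n+1)(2-\eta_n+\gamma\lambda_n).$$

Therefore, for $n\le n(\gamma)$,

$$2-\eta_n=\frac\gamma{n+1}\sum_{k<n}(k+1)\lambda_k=\frac{\gamma\bar\lambda n}2+O(\gamma).$$

It follows that $\gamma\,n(\gamma)\to1/\bar\lambda$ as $\gamma\to0$, for each fixed periodic sequence.

**Table 1** Asymptotic cost of halving the error in the second coordinate

| Repeated steps | $\bar\lambda$ | $\lim_{\gamma\to0}\gamma\,n(\gamma)$ | Strong convergence by |
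|---|---|---|---|
| $1.99$ | $1.99$ | $0.503$ | [4] |
| $1.4,\ 3.38$ | $2.39$ | $0.418$ | Theorem 3.2 |
| $\pi_{10}$ | $3.29$ | $0.304$ | Theorem 3.1 |
| $\pi_{20}$ | $21.57$ | $0.046$ | Theorem 3.1 |

Every periodic sequence satisfying (1.3) has a limit greater than $1/2$ in the third column. With the blocks $\pi_k$, the limit can be made arbitrarily small.
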